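# Asymptotically Sharp Block RIP Thresholds for Individual Vectors in the $\ell_1-\alpha\ell_q$-minimization Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x$ have $s\ge2$ nonzero blocks, let $k\ge 2s$, and suppose there are at least $3k$ blocks in all. We determine the smallest block restricted isometry constant of order $k$ at which block $\ell_1-\alpha\ell_q$-minimization ($0\le\alpha\le1<q\le2$) can fail to recover $x$. The error is $O(1/\ln s)$, uniformly in $x,k,\alpha,q$. For fixed $q$ and $s\to\infty$, every vector has the convex threshold $\sqrt{1-s/k}+o(1)$. When $q$ tends to $1$ with $s$, this limit can be exceeded. For geometrically decaying block norms and $k=2s$, the best parameters raise the limiting threshold from $1/\sqrt2$ to $0.8664\ldots$.

**Keywords:** $\ell_1-\alpha\ell_q$-minimization, compressed sensing, block sparse vector, sharp RIP condition

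## 1 Introduction

Compressed sensing asks when a sparse vector $x\in\mathbb R^n$ can be reconstructed from $y=Ax$, where $A\in\mathbb R^{m\times n}$ and $m<n$. In the block setting, a vector $z$ is divided into blocks $z[1],\dots,z[l]$ with lengths $I=\{d_1,\dots,d_l\}$. It is block $k$-sparse if at most $k$ blocks are nonzero. Write $\|z\|_{2,p}=(\sum_i\|z[i]\|_2^p)^{1/p}$.

Shi, Xie and Wang [1] study the block $\ell_1-\alpha\ell_q$-minimization model

$$\min\ R(z):=\|z\|_{2,1}-\alpha\|z\|_{2,q}\qquad s.t.\qquad Az=y, \tag{1}$$

where $0\le\alpha\le1$ and $1<q\le2$, and its noisy form

$$\min\ R(z)\qquad s.t.\qquad\|Az-y\|_2\le\epsilon. \tag{2}$$

The case $\alpha=0$ is the convex $\ell_2/\ell_1$ model. Their guarantees use the block restricted isometry property (RIP).

**Definition 1** *The constant $\delta_{k|I}(A)$ is the least $\delta\ge0$ such that $(1-\delta)\|u\|_2^2\le\|Au\|_2^2\le(1+\delta)\|u\|_2^2$ for all block $k$-sparse $u$.*

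For block $s$-sparse vectors, [1] obtains exact and stable recovery when $\delta_{k-s|I}+a\delta_{k|I}<a-1$, for an explicit number $a\le\sqrt{(k-s)/s}$ that must exceed $1$. This requires $k>2s$. Expressed through $\delta_{3s|I}$ alone, the admissible bound is below $0.172$. It becomes smaller as $\alpha$ increases or $q$ decreases.

Stronger conditions are available. For $\ell_1$-minimization, Cai and Zhang [2] proved that

$$\delta_k<\sqrt{1-s/k} \tag{3}$$

is sufficient, and asymptotically sharp when $k\ge4s/3$. Li and Chen [3] extended this to the $\ell_2/\ell_1$ model. RIP conditions for the scalar $\ell_1-\ell_2$ and $\ell_1-\alpha\ell_q$ models appear in [4] and [5]. Tran and Webster [6] showed that the $\ell_1$ null space property suffices for a large class of symmetric concave penalties. Hence (3) also suffices for (1) when the blocks have length one.

These results leave open whether the exponent $q$ can take (1) substantially beyond (3). Since decay is known to help greedy methods [7], one may hope for a gain on favorable vectors. We therefore consider each vector separately.

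**Definition 2** *The threshold $\delta_k^*(x)$ is the infimum of $\delta_{k|I}(A)$ over all matrices $A$ for which $x$ is not the unique solution of (1) with $y=Ax$.*

**Standing assumptions.** The vector $x$ has exactly $s\ge2$ nonzero blocks, $k\ge2s$ is an integer, and $l\ge3k$. The block lengths are arbitrary.

Relabel the blocks so that the numbers $a_i=\|x[i]\|_2/\|x\|_{2,q}$ satisfy $a_1\ge\dots\ge a_s>0$. Put $w_i=1-\alpha a_i^{q-1}$, so that $0<w_1\le\dots\le w_s\le1$. For $\mu>0$ define

$$\psi_\mu(v)=2(1+v)+\frac{(v-\mu)_+^2}{\mu},\qquad \Psi(\mu)=\max_{1\le j\le s}\sum_{i=1}^j\psi_\mu\Big(\frac{w_i}{w_j}\Big).$$

The function $\Psi$ is continuous and nonincreasing, and it tends to infinity as $\mu\to0$. So there is a unique $\nu>0$ with

$$\Psi(\nu)=(2+\nu)k. \tag{4}$$

Set

$$\Delta=\Delta_k(x)=\frac1{1+\nu},\qquad \chi=\frac{\alpha(q-1)}{s^{1-1/q}-\alpha}\le\frac{2}{\ln s}.$$

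Our main result is

$$\Delta_k(x)-8\chi-\frac2k\ \le\ \delta_k^*(x)\ \le\ \Delta_k(x)+5\chi+\frac2k. \tag{5}$$

In detail, the contributions are as follows. (i) For every $x$ we construct a matrix that proves the right side of (5). (ii) We prove exact and stable recovery below the left side. (iii) For $k=\lceil ts\rceil$ with $t\ge2$ fixed and $s\to\infty$, the largest gain over (3) tends to zero exactly when $\alpha s^{1/q-1}\to0$. (iv) We find the best limiting threshold for geometric decay at $k=2s$. We also find it for dynamic range $a_1/a_s\le s^\gamma$ when $\gamma\le4$, and asymptotically as $\gamma\to\infty$.

The matrices in (i) are rescaled projections with a one-dimensional kernel, an idea of Davies and Gribonval [8]. The proof of (ii) uses the sparse averaging method of [2]. For $\alpha=1$ and $q\to1$, the quotient $R(z)/(q-1)$ tends to $\|z\|_{2,1}$ times the Shannon entropy of the normalized block norms. Related entropy penalties are studied in [9, 10].

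## 2 Main

We begin with two lemmas. By homogeneity, we assume $\|x\|_{2,q}=1$ in the proofs of the theorems. We often use $a_i\le i^{-1/q}$. For $b\ge0$ let

$$f_\mu(b)=2\min(b,1)-\mu(b^2-1)_+ .$$

**Lemma 1** *Let $\mu>0$ and $v\ge0$.*

(i) *$\psi_\mu(v)=\max_{b\ge0}\,(f_\mu(b)+2vb)$, and the maximum is attained at $b=\max(1,v/\mu)$.*

(ii) *$2+v^2/\mu\le\psi_\mu(v)\le2+\mu+v^2/\mu$, with equality on the right if $v\ge\mu$.*

(iii) *$\psi_\mu(\lambda v)\ge\lambda^2\psi_\mu(v)$ for $0\le\lambda\le1$.*

(iv) *If $j$ attains the maximum in $\Psi(\nu)$, then $\nu k\le(1-\Delta^2)k\le j$. Also $\Delta\ge\sqrt{1-s/k}$ and $\nu\le\sqrt2-1$.*

**Proof** We have $\psi_\mu(v)=2+2v$ for $v\le\mu$, and $\psi_\mu(v)=2+\mu+v^2/\mu$ for $v\ge\mu$. This gives (ii). It also shows that $\psi_\mu(v)/v^2$ decreases, which gives (iii).

The function $f_\mu(b)+2vb$ increases on $[0,1]$. On $[1,\infty)$ it is a concave quadratic with vertex $v/\mu$. This proves (i).

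By (4) and (ii), $(2+\nu)k\le j(1+\nu)^2/\nu$. Since

$$1-\Delta^2=\frac{\nu(2+\nu)}{(1+\nu)^2}, \tag{6}$$

we get $(1-\Delta^2)k\le j\le s$. Hence $\Delta^2\ge1-s/k\ge1/2$, so $(1+\nu)^2\le2$. Now (6) gives $1-\Delta^2\ge\nu$. □

The next lemma attaches a scale $\eta$ to an error vector and expresses the RIP as a sum over its blocks.

**Lemma 2** *Let $\delta_{k|I}(A)\le\delta$ with $0<\delta<1$, and put $\mu=1/\delta-1$ and $c=2+\mu$. If $h$ has at least $k$ nonzero blocks, there is $\eta>0$ such that the numbers $b_i=\|h[i]\|_2/\eta$ satisfy*

$$k\le\sum_i\min(b_i,1)\le ck, \tag{7}$$

$$\sum_if_\mu(b_i)\ge ck-\frac2\delta-E,\qquad\text{where}\quad E=\frac{2\|h\|_2\|Ah\|_2}{\delta\eta^2}. \tag{8}$$

**Proof** As a function of $\eta$, the quantity $G(\eta)=c\,\#\{i:b_i\ge1\}+\sum_{b_i<1}b_i$ is nonincreasing and left-continuous. It is at least $ck$ for small $\eta$ and tends to $0$ at infinity. Take the largest $\eta$ with $G(\eta)\ge ck$. Then

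$$c\,\#\{i:b_i>1\}+\sum_{b_i\le1}b_i\ \le\ ck\ \le\ c\,\#\{i:b_i\ge1\}+\sum_{b_i<1}b_i,$$

which implies (7).

Start from $J=\{i:b_i>1\}$ and add the indices with $b_i=1$ one at a time. Each addition raises $c|J|+\sum_{i\notin J}b_i$ by $c-1=1/\delta$. So we can choose $J$ such that $r=|J|$ and $T=\sum_{i\notin J}b_i$ satisfy

$$ck-1/\delta\le cr+T\le ck. \tag{9}$$

The numbers $\pi_i=b_i/c$, $i\notin J$, lie in $[0,1]$ and have sum at most $k-r$. The polytope defined by these constraints has $0/1$ vertices. Hence there is a random set $\Omega$, disjoint from $J$, with $|\Omega|\le k-r$ and $\mathbb P(i\in\Omega)=\pi_i$.

Let $u$ be the restriction of $h$ to the blocks in $J$. Let $v[i]=h[i]/\pi_i$ for $i\in\Omega$, and $v[i]=0$ otherwise. Then $u+\mathbb Ev=h$ and $\|v\|_2^2\le(k-r)c^2\eta^2$.

Both $cu+v$ and $\mu u-v$ are block $k$-sparse. Since $1-\delta=\delta\mu$ and $1+\delta=\delta c$, the RIP gives

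$$\frac4\delta\langle Au,A(u+v)\rangle=\|A(cu+v)\|_2^2-\|A(\mu u-v)\|_2^2\ge2\delta\big(\mu c\|u\|_2^2-\|v\|_2^2\big).$$

Take expectations, use $\|Au\|_2\le\sqrt{1+\delta}\,\|h\|_2$, and divide by $2\delta c\eta^2$. This yields $\mu\sum_{i\in J}b_i^2\le c(k-r)+E$. Therefore

$$\sum_if_\mu(b_i)=cr-\mu\sum_{i\in J}b_i^2+2T\ge2(cr+T)-ck-E,$$

and (8) follows from (9). □

**Theorem 1** *Under the standing assumptions, there are a matrix $A\in\mathbb R^{(n-1)\times n}$ and a vector $z$ such that*

$$\delta_{k|I}(A)\le\Delta_k(x)+5\chi+\frac2k,\qquad Az=Ax,\qquad R(z)<R(x).$$

**Proof** If $\nu\le5\chi+2/k$, the stated bound is at least $1$. In that case take a matrix whose rows form an orthonormal basis of $x^\perp$, and take $z=0$. This works because $R(x)=\sum_i a_iw_i>0$.

Now assume $\nu>5\chi+2/k$. Let $j$ attain the maximum in $\Psi(\nu)$. Lemma 1(iv) gives $j\ge3$ and $j\ge2\nu s$. For $i\le j$ put $v_i=w_i/w_j$ and $b_i=\max(1,v_i/\nu)$, and set

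$$V=\sum_{i\le j}v_ib_i,\qquad B=\sum_{i\le j}b_i^2+k-j.$$

By Lemma 1(i), equation (4) becomes

$$2(V-k+j)=\nu B. \tag{10}$$

Clearly $B\ge k$. We have $V\le\nu B$ because $v_i\le\nu b_i$. We also have $V\le(2+\nu)k<l-s$ because $v_ib_i\le\psi_\nu(v_i)$.

Define

$$\rho=\frac{\alpha(q-1)a_j^{q-1}}{w_j}\Big(1+\ln\frac1\nu\Big).$$

Put $p=1-1/q\le1/2$. The function $(u^{2p}-1)/(u-1)$ is nonincreasing for $u>1$, so

$$\frac{\alpha(q-1)a_j^{q-1}}{w_j}\le\chi\frac{s^p-\alpha}{j^p-\alpha}\le\chi\frac{s^p-1}{j^p-1}\le\chi\frac{\sqrt s-1}{\sqrt j-1}\le\frac{\chi\sqrt{s/j}}{1-1/\sqrt3}\le\frac{1.7\chi}{\sqrt\nu}.$$

Since $\sqrt\nu\,(1+\ln(1/\nu))\le2/\sqrt e$, it follows that $2\rho\nu\le5\chi$.

Let $N$ be the largest integer strictly below $V/(1+\rho)$. Then

$$0<\frac{2(V-N)}B\le\frac{2(\rho V+1)}B\le5\chi+\frac2k<\nu. \tag{11}$$

By (10) and (11), $N>k-j$.

*The kernel vector.* Put $\eta=\nu a_j$. Let $h[i]=-\eta b_i\,x[i]/a_i$ for $i\le j$. Give $h$ a further $N$ blocks of norm $\eta$ outside the support of $x$, and let its other blocks vanish. Set $z=x+h$. Since $\eta b_i\le a_j\le a_i$ and $N<V\le\sum_{i\le j} b_i$,

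$$\|z\|_{2,1}-\|x\|_{2,1}=\eta\Big(N-\sum_{i\le j}b_i\Big)<0. \tag{12}$$

If $\|z\|_{2,q}\ge1$, this proves $R(z)<R(x)$. Otherwise Hölder's inequality gives

$$1-\eta\sum_{i\le j}a_i^{q-1}b_i+N\eta^q=\sum_{i\le s}a_i^{q-1}\|z[i]\|_2+N\eta^q\le(1+N\eta^q)^p\|z\|_{2,q}\le\|z\|_{2,q}+pN\eta^q.$$

Combining this with (12), we obtain

$$R(z)-R(x)\le\eta\big[N(1-\alpha\eta^{q-1}/q)-w_jV\big].$$

Moreover $\nu^{q-1}/q\ge(\nu/e)^{q-1}\ge1-(q-1)(1+\ln(1/\nu))$, so $1-\alpha\eta^{q-1}/q\le w_j(1+\rho)$. The choice of $N$ now gives $R(z)<R(x)$.

*The matrix.* The $k$ largest blocks of $h$ carry the fraction $\tau=B/(B+N-k+j)$ of $\|h\|_2^2$. Put $\delta=\tau/(2-\tau)$ and $A=\sqrt{1+\delta}\,Q$, where the rows of $Q$ form an orthonormal basis of $h^\perp$. Then $Az=Ax$.

For block $k$-sparse $u$ we have $\langle u,h\rangle^2\le\tau\|u\|_2^2\|h\|_2^2$, and hence

$$(1-\delta)\|u\|_2^2=(1+\delta)(1-\tau)\|u\|_2^2\le\|Au\|_2^2\le(1+\delta)\|u\|_2^2.$$

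By (10), $1/\delta=1+2(N-k+j)/B=1/\Delta-2(V-N)/B$. Since $\delta,\Delta\le1$, (11) gives $\delta-\Delta\le5\chi+2/k$. □

**Theorem 2** *Under the standing assumptions, let $\delta>0$ satisfy*

$$\beta:=\Delta_k(x)-8\chi-\frac2k-\delta>0,$$

*and let $\delta_{k|I}(A)\le\delta$. Then every $z$ with $R(z)\le R(x)$ satisfies*

$$\|z-x\|_2\le\frac4{\delta\beta}\|A(z-x)\|_2. \tag{13}$$

*In particular, $x$ is the unique solution of (1) when $y=Ax$. If $\|Ax-y\|_2\le\epsilon$, every solution $\overline x$ of (2) satisfies $\|\overline x-x\|_2\le8\epsilon/(\delta\beta)$.*

**Proof** The last two assertions follow from (13). Put $h=z-x$. If $h$ is block $k$-sparse, (13) follows from the RIP, because $\sqrt{1-\delta}\ge\beta$. Otherwise take $\mu,c,\eta,b_i,E$ from Lemma 2.

*Step 1: the scale is small.* By (7), $\sum_{i>s}\min(b_i,1)\ge k-s\ge s$. So the vector of block norms of $z$ dominates $\eta\pi$ for some $\pi\in[0,1]^l$ with $\sum_i\pi_i=s$. Such a $\pi$ is a convex combination of $0/1$ vectors with $s$ ones.

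On the nonnegative orthant, $\|\cdot\|_1-\alpha\|\cdot\|_q$ is concave and nondecreasing in each coordinate. Hence, as in [1, Lemma 1],

$$\eta(s-\alpha s^{1/q})\le R(z)\le R(x)\le s^{1-1/q}-\alpha.$$

Thus $\eta\le s^{-1/q}$, and $\kappa:=\alpha(q-1)/(\eta^{1-q}-\alpha)$ lies in $[0,\chi]$.

*Step 2: separating the blocks.* Define

$$\varphi(u)=\frac{1-\alpha(\eta u)^{q-1}}{1-\alpha\eta^{q-1}}=1-\kappa\frac{u^{q-1}-1}{q-1}.$$

Put $p_i=\|x[i]\|_2/\eta$, $z_i=\|z[i]\|_2/\eta$ and $g_i=\int_{z_i}^{p_i}\varphi(u)\,du$. From $\|z\|_{2,q}\le1+(\|z\|_{2,q}^q-1)/q$ we get

$$\eta(1-\alpha\eta^{q-1})\sum_ig_i\ge R(x)-R(z)\ge0. \tag{14}$$

Write $\varphi=\varphi_0+\varphi_1$ with $\varphi_0=\min(\varphi,1)$. The function $\varphi_0$ equals $1$ on $[0,1]$, and it is $\chi$-Lipschitz because $q\le2$. The function $\varphi_1$ vanishes on $[1,\infty)$ and satisfies $0\le\varphi_1(u)\le\chi\ln(1/u)$ on $(0,1]$. In particular $\int_0^\infty\varphi_1\le\chi$.

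Let $\xi_i=(b_i^2-1)_+$ and $\Xi=\sum_i\xi_i$. For $i>s$ we have $p_i=0$ and $z_i=b_i$, so $g_i\le-b_i+\chi(b_i-1)_+^2/2$. Therefore

$$f_\nu(b_i)+2g_i\le\chi\xi_i\qquad(i>s). \tag{15}$$

For $i\le s$ put $u_i=\varphi_0(p_i)\in(0,1]$. Since $|p_i-z_i|\le b_i$,

$$2g_i\le2u_i(p_i-z_i)+\chi b_i^2+2\chi\le2u_i(p_i-z_i)+\chi\xi_i+3\chi.$$

If $p_i\ge1$, Lemma 1(i) gives $f_\nu(b_i)+2u_i(p_i-z_i)\le\psi_\nu(u_i)$. If $p_i<1$, then $u_i=1$. In that case $b_i\le p_i+z_i$ shows that the same expression is at most $4p_i\le p_i\psi_\nu(1)$. In both cases

$$f_\nu(b_i)+2g_i\le\min(p_i,1)\,\psi_\nu(u_i)+\chi\xi_i+3\chi\qquad(i\le s). \tag{16}$$

*Step 3: averaging over a cutoff.* Fix $\theta\in(0,1]$ and put $\Lambda=1+\chi\ln(1/\theta)$. If the set $\{i:p_i\ge\theta\}$ is nonempty, it equals $\{1,\dots,j\}$ for some $j\le s$, and $\varphi(p_j)\le\varphi(\theta)\le\Lambda$. For $i\le j$ this gives $w_i/w_j=\varphi(p_i)/\varphi(p_j)\ge u_i/\Lambda$. By Lemma 1(iii),

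$$\sum_{i:\,p_i\ge\theta}\psi_\nu(u_i)\le\Lambda^2\Psi(\nu).$$

Integrating over $\theta\in(0,1]$ and using (4), we obtain

$$\sum_{i\le s}\min(p_i,1)\,\psi_\nu(u_i)\le(1+2\chi+2\chi^2)(2+\nu)k. \tag{17}$$

*Step 4: conclusion.* The hypothesis forces $\chi<1/8$. Since $\nu<1/2$ and $s\le k/2$, inequalities (14)–(17) give

$$\sum_if_\nu(b_i)\le(2+\nu)k+8\chi k+\chi\Xi.$$

Now $\sum_if_\mu(b_i)=\sum_if_\nu(b_i)-(\mu-\nu)\Xi$, and $\mu-\nu=1/\delta-1/\Delta\ge(\Delta-\delta)/\delta$. Comparison with (8) yields

$$E\ge\Big(\mu-\nu-8\chi-\frac2{\delta k}\Big)(k+\Xi)\ge\frac\beta\delta(k+\Xi).$$

By (7), $\|h\|_2^2/\eta^2\le ck+\Xi\le\frac2\delta(k+\Xi)$. These two inequalities and the definition of $E$ give (13). □

Theorems 1 and 2 together prove (5).

**Remark 1** The counterexample can have few rows. Apply Theorem 1 to $3k$ blocks that contain the support of $x$. Take the direct sum with a matrix on the other blocks whose constant of order $k$ is at most $1/2$. The constant of a direct sum is the larger of the two constants, so the conclusion is unchanged. For blocks of length $d$, the standard Gaussian RIP estimate gives $O(kd+k\ln(l/k))$ rows in total.

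In the corollaries the standing assumptions remain in force, and $\alpha,q$ may depend on $s$. Since $\chi\le2/\ln s$, inequality (5) lets us replace $\delta_k^*$ by $\Delta_k$ in every limit as $s\to\infty$.

**Corollary 1** *Let $\omega=\alpha s^{1/q-1}$. Every $x$ satisfies*

$$\Big|\delta_k^*(x)-\sqrt{1-s/k}\Big|\le32\,\omega+\frac2k.$$

*For fixed $t\ge2$, $k=\lceil ts\rceil$ and $s\to\infty$, we have $\sup_x\delta_k^*(x)\to\sqrt{1-1/t}$ if and only if $\omega\to0$.*

**Proof** By (6), $(1-\Delta^2)\psi_\nu(1)=2+\nu$. Hölder's inequality gives $\sum_iw_i\ge s(1-\omega)$. Taking $j=s$ in $\Psi(\nu)$ and using Lemma 1(iii) and $w_s\le1$, we find

$$(1-\Delta^2)k\ge\sum_iw_i^2\ge s(1-\omega)^2.$$

Together with Lemma 1(iv), this gives $0\le\Delta-\sqrt{1-s/k}\le\omega$. Also $1-\omega\ge1-2^{1/q-1}\ge(q-1)/(2q)$, so $\chi=(q-1)\omega/(1-\omega)\le4\omega$. The first assertion and the "if" part now follow from (5).

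For the converse, let $\alpha>0$. Take $\lceil s/2\rceil$ blocks of norm $1$, and give the other $\lfloor s/2\rfloor$ blocks a common norm $\varepsilon$. As $\varepsilon\to0$,

$$w_1/w_s\to1-\alpha\lceil s/2\rceil^{1/q-1}<1-\omega.$$

We have $\psi_\nu(1-\omega)\le\psi_\nu(1)-2\omega$ and $\psi_\nu(1)\ge4$. So for small $\varepsilon$, every sum in the definition of $\Psi(\nu)$ is at most $s\psi_\nu(1)-\omega s$. By (4), this implies $\Delta^2\ge1-s/(k+\omega s/3)$. The gain therefore does not vanish unless $\omega\to0$. □

For the remaining corollaries put $L_i=\ln(1/a_i)$. The function $1-\alpha e^{-(q-1)L}$ is concave and nonnegative for $L\ge0$, so

$$w_i/w_j\ge L_i/L_j\qquad(i\le j). \tag{18}$$

If $\alpha=1$ and $(q-1)L_s\to0$, the ratio of the two sides tends to $1$ uniformly in $i,j$.

**Corollary 2** *Fix $0<r<1$, and let the nonzero block norms of $x$ be $r,r^2,\dots,r^s$. Let $\zeta_0=0.8664\ldots$ be the real root of $5\zeta^3-3\zeta^2=1$. For every choice of the parameters, $\limsup_{s\to\infty}\delta_{2s}^*(x)\le\zeta_0$. If $\alpha=1$ and $s(q-1)\to0$, then $\delta_{2s}^*(x)\to\zeta_0$.*

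**Proof** Here $L_i=L_1+(i-1)\ln(1/r)$ with $0<L_1\le\ln\frac1{1-r}$. Hence $L_i/L_j=i/j+O(1/j)$, uniformly in $q$ and $i\le j$. For fixed $0<\mu<1$, Riemann sums and (18) give

$$\liminf_{s\to\infty}\frac{\Psi(\mu)}s\ge\int_0^1\psi_\mu(v)\,dv=3+\frac{(1-\mu)^3}{3\mu}.$$

If $\alpha=1$ and $s(q-1)\to0$, then $\Psi(\mu)/s$ converges to this integral.

Let $\mu_0\in(0,1)$ be the unique solution of $3+(1-\mu)^3/(3\mu)=2(2+\mu)$. By (4) and monotonicity, $\liminf\nu\ge\mu_0$ in general, and $\nu\to\mu_0$ in the special case. The substitution $\mu=1/\zeta-1$ turns this equation into $5\zeta^3-3\zeta^2=1$. □

**Corollary 3** *Fix $t\ge2$ and $\gamma\ge0$, and let $k=\lceil ts\rceil$. Put*

$$D=\limsup_{s\to\infty}\ \sup\{\delta_k^*(x):\ 0\le\alpha\le1,\ 1<q\le2,\ a_1/a_s\le s^\gamma\}.$$

*Then*

$$\sqrt{1-1/t}\le D\,(1+\gamma)^{D^2-1}\le\sqrt{1-D/t}. \tag{19}$$

*In particular $D<1$, and $1-D\sim\dfrac{\ln(t/(t-1))}{4\ln\gamma}$ as $\gamma\to\infty$.*

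*Let $\zeta\in(0,1)$ be the unique solution of $\zeta(1+\gamma)^{\zeta^2-1}=\sqrt{1-1/t}$. If $\zeta\ge(1+\gamma)/(2+\gamma)$, then $D=\zeta$. This condition holds whenever $\gamma\le4$.*

**Proof** *Lower bound.* Put $y_0=(1-\zeta^2)t\in(0,1]$ and

$$W(y)=\max\Big\{1,\Big(\frac{t-y_0}{t-y}\Big)^{\frac1{2(1-\zeta^2)}}\Big\},\qquad0\le y\le1.$$

Then $W(1)=1+\gamma$, and

$$\int_0^yW(u)^2\,du\le(\zeta^{-2}-1)(t-y)W(y)^2. \tag{20}$$

Indeed, (20) is immediate for $y\le y_0$, with equality at $y_0$. Beyond $y_0$ the two sides have the same derivative.

Take block norms $s^{-W(i/s)}$ for $1\le i\le s$, with $\alpha=1$ and $q=1+1/s$. Then $a_1/a_s\le s^\gamma$. The first $\lfloor y_0s\rfloor$ norms equal $1/s$ and the others are smaller, so $\|x\|_{2,q}$ stays between two positive constants. Thus $L_i=W(i/s)\ln s+O(1)$, and $w_i/w_j=W(i/s)/W(j/s)+o(1)$ uniformly.

For $\mu=1/\zeta-1$ we have $\zeta^{-2}-1=\mu(2+\mu)$. So Lemma 1(ii) and (20) give $\Psi(\mu)\le(2+\mu)k+o(s)$. Hence $\limsup\nu\le\mu$ and $D\ge\zeta$. This is the left side of (19).

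*Upper bound.* Fix $0<\delta<D$, and put $\mu=1/\delta-1$ and $\sigma=\mu(2+\mu)=\delta^{-2}-1$. Choose a sequence of instances with $s\to\infty$, $\Delta>\delta$ and $q$ convergent. Along it, $\Psi(\mu)\le(2+\mu)k$. Moreover,

$$w_i/w_s\ge\frac{1-o(1)}{1+\gamma}\qquad\text{uniformly for } s/\ln s\le i\le s. \tag{21}$$

If $q\to1$, this follows from (18), $L_i\ge(\ln i)/q$ and $L_s\le L_i+\gamma\ln s$. Otherwise it follows from $w_i/w_s\ge1-i^{1/q-1}\to1$.

Let $S_j=\sum_{i\le j}w_i^2$. Suppose that, for some $k'$ with $k'/s\to t'>1$,

$$S_j\le\sigma(k'-j)w_j^2\qquad(1\le j\le s). \tag{22}$$

We claim that

$$X:=\frac{\delta^2t'}{t'-1}\le(1+\gamma)^{2(1-\delta^2)}. \tag{23}$$

We may assume $X>1$. Then $j_0=\lfloor(1-\delta^2)t's\rfloor<s$, and

$$\ln\frac{S_s}{S_{j_0}}\ge\sum_{j=j_0+1}^s\frac{w_j^2}{S_j}\ge\frac1\sigma\ln\frac{k'-j_0}{k'-s}=\frac{\ln X}\sigma+o(1).$$

On the other hand, (21) and (22) give

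$$\frac{S_s}{S_{j_0}}\le(1+o(1))\frac{\sigma(k'-s)(1+\gamma)^2}{j_0}=\frac{(1+\gamma)^2}X+o(1).$$

Since $1+1/\sigma=1/(1-\delta^2)$, the claim follows.

Lemma 1(ii) gives $\psi_\mu(v)\ge\delta(2+\mu+v^2/\mu)$, because $\delta(2+\mu)\le2$. So (22) holds with $k'=k/\delta$. Apply (23) with $t'=t/\delta$ and let $\delta\uparrow D$. This proves the right side of (19), which excludes $D=1$.

As $\gamma\to\infty$, the left side of (19) forces $D\to1$. The two sides together then give $(1-D^2)\ln(1+\gamma)\to\frac12\ln\frac t{t-1}$, which is the stated asymptotic formula.

*Equality.* Suppose $\zeta\ge(1+\gamma)/(2+\gamma)$ and $D>\zeta$. Choose $\delta\in(\zeta,D)$ above, so that $\mu<1/(1+\gamma)$. By (21), for large $s$ we have $w_i/w_j\ge\mu$ whenever $s/\ln s\le i\le j$. Equality holds on the right of Lemma 1(ii) for these terms, and the other terms are at least $(w_i/w_j)^2/\mu$. So (22) holds with $k'=k+s/\ln s$. Then (23) with $t'=t$ gives $\delta\le\zeta$, a contradiction.

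Finally, $\zeta$ increases with $t$ and $\gamma$. We always have $\zeta\ge1/\sqrt2>2/3$, which covers $\gamma\le1$. For $t=2$ and $\gamma=1$ we have $\zeta=0.8535\ldots>5/6$, which covers $1\le\gamma\le4$. □

## 3 Conclusion

For $k\ge2s$ and $l\ge3k$, formula (5) determines how far a recovery condition on $\delta_{k|I}$ for the model of [1] can be relaxed, for each vector and up to $O(1/\ln s)$. At large sparsity and fixed $q$, including the block $\ell_1-\ell_2$ model, no vector gains a fixed amount over the convex bound. Letting $q$ approach $1$ can give such a gain. At $k=2s$, the best limiting threshold is $0.8535\ldots$ for dynamic range at most $s$, and $0.8664\ldots$ for geometric decay.

These statements concern global minimizers and do not provide an algorithm. For $\alpha=1$ and $q$ near $1$, the error term in (5) decays only logarithmically, so accurate thresholds at moderate $s$ remain to be found.
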